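# FOR POLYNOMIALS OF ODD DEGREE, NEWTON'S METHOD CONVERGES FROM SOME MODIFIED NEWTON ITERATE OF EVERY DISTANT POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a modified Newton sequence that begins far from the solutions must contain a starting point for Newton's method, and we answer the question for complex polynomials in one variable. For each odd $d\ge3$ there is a radius $R_d$ with the following property. If a polynomial of degree $d$ has its zeros in the closed unit disc and $|y_0|>R_d$, then Newton's method converges to a zero from at least one modified Newton iterate of $y_0$. In even degree no single point serves all such polynomials, but two points do. For a fixed polynomial, the points all of whose iterates fail form a bounded set, unless the zeros are symmetric in a line that contains none of them. The constants are not explicit, and we give no bound on the index of the successful iterate.

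**MSC 2020.** 65H04, 65H05, 37F10, 30C15.

**Keywords.** Newton's method, modified Newton's method, global convergence, starting points, basins of attraction, clusters of zeros.

## 1. INTRODUCTION

We consider the equation

$$F(x)=0,\tag{1}$$

where $F$ is a complex polynomial of degree $d\ge2$ and no good initial guess is available. Two classical iterations for (1) are Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0),\tag{2}$$

and the modified Newton's method

$$y_{n+1}=y_n-F'(y_0)^{-1}F(y_n)\quad(n\ge0).\tag{3}$$

Argyros [1] proposed to run (3) first and then to start (2) at $x_0=y_N$. Working in Banach spaces, he found a suitable index $N$ when $F'$ is Lipschitz and $y_0$ satisfies a center-Lipschitz form of the Kantorovich condition; see also [2]. Conditions of this kind place $y_0$ near a solution. We ask what remains of the idea when $y_0$ is far from every solution.

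Call $y_0$ *good* for $F$ if, for some $N\ge0$, method (2) started at $y_N$ converges to a zero of $F$ or reaches one exactly. *Is every sufficiently distant point good?*

There is one visible obstruction. For $F(x)=x^2+1$ and real $y_0$, both methods stay on the real line. More generally, call a line a *zero-free axis* of $F$ if it contains no zero and reflection in it preserves the zeros with their multiplicities. Both methods preserve such a line, so none of its points is good. We show that this is the only obstruction.

- For a fixed $F$, all sufficiently distant points are good if and only if $F$ has no zero-free axis (Theorem 13).
- In odd degree, one radius serves all polynomials of that degree with zeros in the closed unit disc, however closely the zeros cluster. Thus one starting point suffices for the whole class. In even degree the least number of starting points is two (Theorem 12).
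- In no degree does one starting point suffice for (2) alone, for (3) alone, or for a switch at a prescribed index (Proposition 14).

Earlier global results take another route. Newton's method can fail on open sets, and McMullen [10] proved that no purely iterative rational algorithm is generally convergent when $d\ge4$. Manning [9] gave a finite set of starting points, depending only on $d$, from which (2) finds one zero of every normalized polynomial. Hubbard, Schleicher and Sutherland [6] found all zeros from about $1.11\,d\log^2d$ points; see [3], [14] for refinements. Those points are placed so as to hit large parts of the basins.

In our problem the points cannot be placed. The iterates (3) follow a single curve determined by $F$ and $y_0$, and we must show that this curve cannot slip between the basins. The main tool is a rigidity property of curves on which (2) fails, which remains valid when zeros collide (Proposition 6). We know of no earlier treatment of this question. Our results concern the existence of a successful iterate, and they do not improve the operation counts in [9], [14].

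Both methods commute with affine changes of variable and are unchanged when $F$ is multiplied by a constant. We use this throughout.

## 2. ANALYSIS OF NEWTON'S METHOD NEAR CLUSTERS OF ZEROS

Let $G$ be a polynomial of degree $m\ge2$ with zero set $Z_G$, and regard $T_G(z)=z-G(z)/G'(z)$ as a rational map of the sphere. Its fixed points are the repelling point $\infty$ and the zeros of $G$. A zero $\zeta$ of multiplicity $p$ has multiplier $1-1/p$.

We write $B_\zeta$ for the basin of $\zeta$, and $U_\zeta$ for the component of $B_\zeta$ that contains $\zeta$. Let $K_G$ be the complement in the sphere of all these basins, so that (2) succeeds exactly when $x_0\notin K_G$. A *prepole* is a point sent to $\infty$ by an iterate of $T_G$. Standard facts about iteration and the hyperbolic metric can be found in [11].

Put $\lambda=1-1/m$ and $\mathbb C^*=\mathbb C\setminus\{0\}$. Linearization at $\infty$ gives a meromorphic function $h$ on $\mathbb C^*$ with

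$$h(\lambda\sigma)=T_G(h(\sigma)),\qquad h(\sigma)=\sigma+O(1)\quad(\sigma\to\infty).\tag{4}$$

By $h^{-1}$ we mean the local inverse at $\infty$. At a zero $\zeta$ of multiplicity $p\ge2$, put $\tilde\lambda=1-1/p$ and

$$\kappa(z)=\lim_{n\to\infty}\tilde\lambda^{-n}\bigl(T_G^n(z)-\zeta\bigr)\qquad(z\in B_\zeta).\tag{5}$$

This function is holomorphic, $\kappa\circ T_G=\tilde\lambda\kappa$, and $\kappa'(\zeta)=1$.

We need the following known results.

**THEOREM 1.** [13], [4]. *Let $G$ have at least two distinct zeros. Then:*

(a) *every $U_\zeta$ is simply connected;*

(b) *the point $\infty$ has arbitrarily small neighborhoods whose boundaries meet $K_G$ only in prepoles.*

**REMARK 2.** Part (a) is due to Przytycki [13]. Part (b) expresses the triviality of the fiber of $\infty$ in the Newton puzzle of Drach, Lodge, Schleicher and Sowinski [4]; see also [5], [15]. The puzzle pieces are bounded by prepoles and by arcs in the basins, and the unions of the pieces that contain $\infty$ shrink to $\infty$.

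The puzzle is built for Newton maps of degree at least three whose critical points in the basins have finite orbits. Other Newton maps of degree at least three are reduced to these in [4] by surgery. This gives a homeomorphism of the sphere that conjugates the two maps outside the basins, and so preserves (b). If $G$ has exactly two distinct zeros, then $T_G$ is a quadratic map with two attracting fixed points. In that case $K_G$ is a Jordan curve on which the prepoles are dense, and (b) is immediate. □

To obtain constants that depend only on the degree, we must let zeros collide. We examine each cluster of zeros at its own scale, as in the theory of rescaling limits [7], [12]. Let $\{F_j\}$ be monic polynomials of degree $d$ such that

$$F_j\to z^d,\quad\text{the zeros of }F_j\text{ have sum }0,\quad\text{and they are not all equal.}\tag{6}$$

Number the zeros with multiplicity. A *frame* is a choice of an affine coordinate for each $j$ in which every numbered zero either converges or tends to $\infty$. Its *limit polynomial* $G$ is the monic polynomial whose zeros are the finite limits. The given coordinate is the *initial frame*, with $G=z^d$.

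We construct further frames recursively, passing to subsequences as needed. Let $\zeta$ be a zero of multiplicity $p$ of the limit polynomial of a frame. We may assume that the $p$ zeros of $F_j$ tending to $\zeta$ are all equal either for every $j$ or for no $j$. In the second case we say that $\zeta$ *splits*.

Suppose that $\zeta$ splits. Let $c_j$ be the centroid of these $p$ zeros. Let $\varepsilon_j$ be the smallest integer power of $\tilde\lambda=1-1/p$ that is at least their largest distance from $c_j$. Then $c_j\to\zeta$ and $\varepsilon_j\to0$. Along a subsequence,

$$\tilde z=(z-c_j)/\varepsilon_j\tag{7}$$

is a new frame, the *child* at $\zeta$. A tilde marks the objects that belong to it.

The polynomial $\tilde G$ has degree $p$, its zeros have sum $0$, and they are not all equal. Hence the degrees decrease after the first step, and the construction produces finitely many frames. Those other than the initial frame are called *proper*.

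In any frame, let $T_j$ and $K_j$ denote $T_{F_j}$ and $K_{F_j}$ written in the coordinate of that frame. We may assume that $K_j$ converges to a set $\mathcal K$ in the Hausdorff metric of the sphere. This set can be larger than $K_G$. Put

$$\Lambda=\{\sigma\in\mathbb C^*:\ h(\sigma)\in\mathcal K\}.$$

**LEMMA 3.** *In every frame, $T_G^{-1}(\mathcal K)=\mathcal K$. Thus $\Lambda$ is closed in $\mathbb C^*$ and $\lambda\Lambda=\Lambda$. Moreover, the following hold for $\zeta\in Z_G$.*

(a) *If $\zeta$ does not split, then $B_\zeta\cap\mathcal K=\emptyset$.*

(b) *Let $\zeta$ split, and let $r_j$ be integer powers of $\tilde\lambda$. Suppose that, along a subsequence, $r_j\to0$, $r_j/\varepsilon_j\to\infty$, $z_j\in K_j$ and $(z_j-c_j)/r_j\to\sigma\in\mathbb C^*$. Then $\sigma\in\tilde\Lambda$.*

(c) *If $\zeta$ splits, then $\kappa(\mathcal K\cap B_\zeta)\subseteq\tilde\Lambda\cup\{0\}$.*

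*Proof.* The function $F_j'/F_j$ is the sum of $1/(z-\xi)$ over the zeros $\xi$ of $F_j$. Hence $T_j\to T_G$ locally uniformly on $\mathbb C\setminus Z_G$, in the spherical metric. Each $K_j$ is completely invariant under $T_j$. So for $z\in\mathbb C\setminus Z_G$, the relation $z\in\mathcal K$ implies $T_G(z)\in\mathcal K$, and Hurwitz's theorem gives the converse. The remaining points are fixed by $T_G$.

(a) Here $T_j\to T_G$ uniformly near $\zeta$ as well. A fixed disc about $\zeta$ therefore lies in a basin of $T_j$ for all large $j$, and misses $\mathcal K$. Invariance gives the assertion.

(b) When $|u|+\varepsilon_j/|u|$ is small, the formula for $F_j'/F_j$ gives

$$T_j(c_j+u)-c_j=\tilde\lambda u\bigl(1+O(|u|+\varepsilon_j/|u|)\bigr),$$

uniformly for large $j$. Under iteration the errors are dominated by two geometric series. Thus

$$T_j^n(c_j+u)-c_j=\tilde\lambda^nu\,(1+O(\Delta)),\qquad \Delta=|u|+\frac{\varepsilon_j}{\tilde\lambda^n|u|},\tag{8}$$

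whenever $\Delta$ is small, with a constant independent of $n$ and $j$.

Fix a large integer $l$, and choose $n_j$ with $\tilde\lambda^{n_j}r_j=\tilde\lambda^{-l}\varepsilon_j$. Apply (8) to $u=z_j-c_j$ and take a limit in the coordinate (7). We obtain a point of $\tilde{\mathcal K}$ of the form $\tilde\lambda^{-l}\sigma(1+O(\tilde\lambda^l))$. By (4) it equals $\tilde h(\tilde\lambda^{-l}\sigma_l)$, where $\sigma_l\to\sigma$ as $l\to\infty$. Each $\sigma_l$ belongs to $\tilde\Lambda$, and hence so does $\sigma$.

(c) Let $z\in\mathcal K\cap B_\zeta$ and $\kappa(z)\ne0$. Every $T_G^n(z)$ is a limit of points of $K_j$. Let $n=n(j)$ tend to infinity slowly enough, and put $r_j=\tilde\lambda^{n(j)}$. By (5), the hypotheses of (b) then hold with $\sigma=\kappa(z)$. □

Let $\mathbb H$ be the upper half-plane. A *channel of weight $a>0$* is the image $S\subseteq\mathbb C^*\setminus\Lambda$ of an injective holomorphic map $\chi$ on $\mathbb H$ that satisfies

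$$\chi\bigl((1+1/a)w\bigr)=\lambda\chi(w).\tag{9}$$

For a single polynomial, channels and their measurement by the fixed point formula come from [6]; see also [3]. The next lemma shows that enough weight survives the collision of zeros.

**LEMMA 4.** *A proper frame with limit polynomial of degree $m$ has finitely many pairwise disjoint channels of total weight at least $m$.*

*Proof.* We use induction on $m$. We first describe how channels arise, and then obtain weight at least $p$ from each zero $\zeta$ of multiplicity $p$.

*Step 1: construction of channels.* Let $V\subseteq U_\zeta\setminus\mathcal K$ be a simply connected domain that $T_G$ maps properly onto itself. Let $\varphi:\mathbb H\to V$ be conformal. Then $M=\varphi^{-1}\circ T_G\circ\varphi$ extends to a real rational function.

Let $q\in\mathbb R$ be a fixed point of $M$ with multiplier $\nu>1$. Its linearizing function $P$ satisfies $P(0)=q$, $P'(0)=1$ and $P(\nu w)=M(P(w))$, and it maps $\mathbb H$ into $\mathbb H$. The map $\psi=\varphi\circ P$ is injective on a half-disc about $0$, and $\psi(\nu w)=T_G(\psi(w))$.

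As $t\downarrow0$, the point $\psi(it)$ leaves every compact subset of $V$, while its hyperbolic distance in $V$ from $T_G(\psi(it))$ stays bounded. The spherical distance between these two points therefore tends to $0$. The accumulation set of $\psi(it)$ is connected and consists of fixed points, so it is a single fixed point. A backward orbit of distinct points cannot converge to an attracting fixed point, so this point is $\infty$. The same comparison of metrics shows that $\psi(\nu^{-n}w)\to\infty$ locally uniformly on $\mathbb H$.

Consequently

$$\chi(w)=\lambda^nh^{-1}\bigl(\psi(\nu^{-n}w)\bigr)$$

is independent of $n$ for large $n$. It is holomorphic and injective, with $\chi(\nu w)=\lambda\chi(w)$ and $h\circ\chi=\psi$. Its image is a channel of weight $1/(\nu-1)$.

For $\sigma$ in this channel, $h(\sigma)\in V$ and $\varphi^{-1}(h(\lambda^{-n}\sigma))\to q$. Hence different points $q$, or disjoint domains $V$, give disjoint channels.

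*Step 2: $\zeta$ does not split.* By Theorem 1(a) and Lemma 3(a) we can take $V=U_\zeta$. Choose $\varphi$ so that $M$ does not fix $\infty$. The map $M$ has two conjugate fixed points of multiplier $1-1/p$. Its other fixed points $q_i$ are real, and $M'(q_i)>1$ by Julia's lemma. The holomorphic fixed point formula gives

$$\sum_i\frac1{M'(q_i)-1}=2p-1\ge p.$$

*Step 3: $\zeta$ splits.* By induction the child has disjoint channels of total weight at least $p$. Let $\tilde S=\tilde\chi(\mathbb H)$ be one of them, of weight $a$. It suffices to obtain total weight $a$ from a domain $V\subseteq\kappa^{-1}(\tilde S)$.

The curve $\tilde\chi(it)$ tends to $0$ as $t\to\infty$. Lift its tail by the local inverse of $\kappa$ at $\zeta$, and let $V$ be the component of $\kappa^{-1}(\tilde S)$ that contains the lift. By Lemma 3(c), $V\subseteq U_\zeta\setminus\mathcal K$. The set $\kappa^{-1}(\tilde S)$ is completely invariant and the lifted tail is forward invariant, so $T_G$ maps $V$ properly onto itself.

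The interior of a Jordan curve in $V$ lies in $U_\zeta$, by Theorem 1(a). Since $\tilde S$ is simply connected, the argument principle shows that $\kappa$ maps this interior into $\tilde S$. Thus $V$ is simply connected.

There is no fixed point in $V$. Choose $\varphi$ so that the Denjoy–Wolff point of $M$ is $\infty$. Then

$$M(w)=\mu w+\beta+\sum_l\frac{\gamma_l}{\xi_l-w},\qquad \mu\ge1,\quad\gamma_l>0,\quad\beta,\xi_l\in\mathbb R.$$

The infimum of the hyperbolic distance from $w$ to $M(w)$ is $\log\mu$. The corresponding infimum for multiplication by $\tilde\lambda$ on $\tilde S$ is $\log(1+1/a)$, and it is attained on the curve $\tilde\chi(it)$.

The Schwarz–Pick lemma for $\kappa:V\to\tilde S$ gives $\mu\ge1+1/a$. Conversely, a hyperbolic ball of $\tilde S$ of any given radius about $\tilde\chi(it)$ shrinks to $0$ as $t\to\infty$. For large $t$, the local inverse of $\kappa$ maps this ball into $V$. Applying the Schwarz–Pick lemma again and letting the radius grow, we get $\mu\le1+1/a$.

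Hence $\mu=1+1/a$. The zeros $q_i$ of $M(w)-w$ are therefore real, with $M'(q_i)>1$. Since $1/(M(w)-w)\sim a/w$ at $\infty$, the residue theorem gives $\sum_i1/(M'(q_i)-1)=a$. □

We say that a set $X$ *grazes* a point of the sphere if, in a local coordinate $u$ centered at that point, the following holds. There are an integer $e\ge1$ and nonzero numbers $b_n\to0$ such that, for every $w$ with $\operatorname{Im}w=1$, the set $X$ contains points with

$$u=b_nw^e(1+o(1))\qquad(n\to\infty).\tag{10}$$

For $e=1$ this means that nearly straight pieces of $X$ pass closer and closer to the point while missing it. If a nonconstant meromorphic germ $f$ at $z$ maps $X$ into $Y$, and $X$ grazes $z$, then $Y$ grazes $f(z)$. This follows from the leading term of $f$.

A *path* is a continuous image of an interval, which need not be compact.

**LEMMA 5.** *In a proper frame:*

(a) *$\Lambda$ grazes neither $0$ nor $\infty$;*

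(b) *every path of points grazed by $\mathcal K$ is a bounded subset of $\mathbb C$.*

*Proof.* (a) Suppose otherwise. Rescale (10) by powers of $\lambda$ and take a limit. We find $b\ne0$ and an integer $e\ne0$ such that $bw^e\in\Lambda$ whenever $\operatorname{Im}w=1$. By invariance, the same holds on all the lines $\operatorname{Im}w=\lambda^{n/e}$, $n\in\mathbb Z$.

Suppose that a channel $S$ meets $\{bw^e:w\in\mathbb H\}$. A branch of $(\sigma/b)^{1/e}$ then maps $S$ onto a connected set that meets $\mathbb H$ and avoids all these lines. That set lies between two consecutive lines, so it is bounded away from $0$. This is incompatible with $\lambda S=S$.

All channels therefore lie in one open half-plane $\Pi$ with $0\in\partial\Pi$. Take quotients by multiplication by $\lambda$. Then $\Pi$ becomes an annulus of modulus $\pi/\log(1/\lambda)$. By (9), the channels of Lemma 4, of weights $a_i$, become disjoint essential subannuli of moduli $\pi/\log(1+1/a_i)$. Grötzsch's inequality yields the contradiction

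$$m\le\sum_ia_i<\sum_i\frac1{\log(1+1/a_i)}\le\frac1{\log(1/\lambda)}<m.$$

(b) By (a) and (4), $\mathcal K$ does not graze $\infty$. By invariance it grazes no prepole. Grazed points belong to $\mathcal K$, because $\mathcal K$ is closed.

We use induction on $m$. Suppose that $\gamma:I\to\mathbb C$ is an unbounded path of grazed points. It contains no prepole, so it meets some basin $B_\zeta$ by Theorem 1(b). By Lemma 3(a), $\zeta$ splits. Let $I'$ be a component of $\gamma^{-1}(B_\zeta)$. The set $\gamma(I')$ lies in no compact subset of $B_\zeta$. Otherwise $I'$ would be open and closed in $I$, and $\gamma$ would be bounded.

We claim that $\kappa$ is unbounded on $\gamma(I')$. Let $D$ be a small closed neighborhood of $\zeta$ that $\kappa$ maps conformally onto a disc $|\sigma|\le r$. If $\kappa$ were bounded on $\gamma(I')$, then for large $n$ the connected set $T_G^n(\gamma(I'))$ would meet $D$ and satisfy $|\kappa|<r$. It would then lie in $D$. Thus $\gamma(I')$ would lie in the compact subset $T_G^{-n}(D)$ of $B_\zeta$, which we have excluded.

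By Lemma 3(c), $\tilde\Lambda$ grazes every point of $\kappa(\gamma(I'))$. By (a) these points are nonzero. So $\tilde h\circ\kappa\circ\gamma$, restricted to $I'$, is an unbounded path of points grazed by $\tilde{\mathcal K}$. This contradicts the induction hypothesis. □

We say that a $C^1$ curve $\sigma(t)$ in $\mathbb C^*$ *ends radially* along the ray $\arg\sigma=\alpha$ if $\sigma$ tends to $0$ or to $\infty$, $\arg\sigma$ tends to $\alpha$, and $\dot\sigma/\sigma$ is nonzero with argument tending to $0$ or to $\pi$.

**PROPOSITION 6.** *In a proper frame, a curve in $\Lambda$ that ends radially along a ray meets that ray arbitrarily near its end.*

*Proof.* Near its end the curve is a graph $\log\sigma=s+i(\alpha+\eta(s))$, where $\eta(s)$ and $\eta'(s)$ tend to $0$. Suppose that $\eta$ does not vanish there.

Fix $s_0\in\mathbb R$. Choose $s_n\in s_0+\mathbb Z\log\lambda$ tending to the end, and put $b_n=\eta(s_n)$. For $x\in\mathbb R$, take the point of the curve with $s=s_n+xb_n$ and multiply it by $e^{s_0-s_n}$. The product lies in $\Lambda$. In the coordinate $u=\log\sigma-s_0-i\alpha$ it is

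$$u=xb_n+i\eta(s_n+xb_n)=b_n(x+i+o(1)).$$

Thus $\Lambda$ grazes every point of the ray. The image of the ray under $h$ is an unbounded path of points grazed by $\mathcal K$, contrary to Lemma 5(b). □

## 3. GLOBAL CONVERGENCE ANALYSIS

We keep the sequence (6) and its frames. Let $y_{n,j}$ be the iterates (3) for $F_j$, with $y_{0,j}=1$ in the initial frame. In Lemmas 8 and 9 and Proposition 10 we assume that all these iterates fail or nearly fail:

$$\operatorname{dist}(y_{n,j},K_j)\le\theta_j\operatorname{dist}(y_{n,j},Z_{F_j})\quad\text{for all }n,\qquad\theta_j\to0.\tag{11}$$

We may assume that in every frame the closure of $\{y_{n,j}:n\ge0\}$ has a Hausdorff limit in the sphere. Let $\mathcal O$ be the part of this limit that lies in $\mathbb C$. By (11), $\mathcal O\subseteq\mathcal K$.

**REMARK 7.** In a given frame, form the product $E_j(z)$ of the factors $z-\xi$ over the zeros $\xi$ that converge and the factors $1-z/\xi$ over the other zeros. Then $E_j\to G$ locally uniformly, and (3) takes the form

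$$y\longmapsto y-\tau_jE_j(y)\tag{12}$$

with a constant $\tau_j\ne0$. In the initial frame, $\tau_j=1/F_j'(1)\to1/d$. For the child at a zero $\zeta$ of multiplicity $p$, substitution of (7) gives

$$\tilde\tau_j=(b+o(1))\,\varepsilon_j^{p-1}\tau_j,\qquad b=G^{(p)}(\zeta)/p!.\tag{13}$$

Hence $\tau_j\to0$ in every proper frame.

Call a frame *aligned* if $\arg\tau_j\to0$. In a proper aligned frame, (12) is Euler's scheme with step $|\tau_j|\to0$ for vector fields that converge to $-G$. Therefore $\mathcal O$ is forward invariant under the flow $\dot z=-G(z)$. □

A proper aligned frame with $\deg G=m$ is called *entered* if $\mathcal O$ contains points of arbitrarily large modulus with $|\arg z|\le\pi/(6(m-1))$. The next lemma carries the iterates into a cluster and out of it.

**LEMMA 8.** *Assume (11). Let $\zeta$ be a zero of multiplicity $p$ that splits in an aligned frame, and let $b>0$ in (13).*

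(a) *If $\mathcal O$ contains $\zeta+t$ for arbitrarily small $t>0$, then the child at $\zeta$ is entered.*

(b) *Suppose that the frame is proper, $G$ and $\zeta$ are real, $p$ is even, and $\mathbb R\subseteq\tilde{\mathcal O}$. Then $\mathcal O$ contains an interval $(\zeta-t,\zeta)$ with $t>0$.*

*Proof.* The child is aligned by (13). Put $u=z-c_j$. We claim that there is $\delta>0$ such that, for large $j$, every iterate in the annulus

$$\varepsilon_j/\delta\le|u|\le\delta\tag{14}$$

satisfies

$$|\sin((p-1)\arg u)|\le\tfrac12.\tag{15}$$

Otherwise, along a subsequence, there are iterates $u_j$ that violate (15), with $u_j\to0$ and $u_j/\varepsilon_j\to\infty$. Passing to a further subsequence, choose integer powers $r_j$ of $\tilde\lambda$ with $u_j/r_j\to v_0\in\mathbb C^*$. Then $v_0^{p-1}$ is not real.

In the variable $v=u/r_j$, iteration (12) is Euler's scheme with step $b|\tau_j|r_j^{p-1}\to0$ for fields that converge to $-v^p$. By (11) and Lemma 3(b), $\tilde\Lambda$ contains the forward solution of $\dot v=-v^p$, $v(0)=v_0$. This solution satisfies

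$$v^{1-p}=v_0^{1-p}+(p-1)t.$$

It ends radially at $0$ along a ray on which $v^{p-1}>0$, and it never meets that ray. This contradicts Proposition 6 and proves the claim.

The claim persists when $\delta$ is decreased, so we take $\delta$ small. Condition (15) describes $2(p-1)$ closed sectors that meet only at $0$. Let $\Sigma_+$ and $\Sigma_-$ be the ones that contain the positive and the negative real axis. In the annulus (14), one step changes $u$ to $u^+$ with

$$\frac{u^+-u}{u}=-b|\tau_j|\,u^{p-1}\bigl(1+O(\delta)+o(1)\bigr).\tag{16}$$

This quantity is $O(\delta)$, so the iterates cannot change sectors while they remain in the annulus. In $\Sigma_+$ the modulus $|u|$ decreases, and for even $p$ it increases in $\Sigma_-$. For fixed $j$ the changes are bounded away from $0$. So the iterates cross the annulus inward in the first case and outward in the second.

(a) For large $j$ there is an iterate in $\Sigma_+$ near a fixed $t\in(0,\delta)$. Its successors cross the annulus inward. For every fixed $L\ge2/\delta$ and large $j$, one of them lies in $\Sigma_+$ with $L\le|u|/\varepsilon_j\le2L$. Hence the child is entered.

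(b) For large $j$ there is an iterate with $u/\varepsilon_j$ near $-2/\delta$. Its successors cross the annulus outward in $\Sigma_-$.

Now write $u=z-\zeta$ in the limit. The set $\mathcal O$ contains points of $\Sigma_-\setminus\{0\}$ arbitrarily near $u=0$, and its points with $0<|u|<\delta$ satisfy (15). The forward trajectories of these points of $\Sigma_-$ therefore move outward within $\mathcal O\cap\Sigma_-$. They reach $|u|=\delta/2$ after times that tend to infinity.

Let $z^*$ be a limit of the arrival points. Its whole backward trajectory lies in $\mathcal O\cap\Sigma_-$ and tends to $\zeta$. Along it,

$$\frac{d}{dt}u^{1-p}=(p-1)b\,(1+O(u)),$$

so $u^{1-p}\sim(p-1)bt$ as $t\to-\infty$. Thus the curve $u(t)$ ends radially along the negative real axis. So does its image $\kappa(\zeta+u(t))$, whose tail lies in $\tilde\Lambda$ by Lemma 3(c).

By Proposition 6 this image contains real points arbitrarily near $0$. Since $\kappa$ is real and injective near $\zeta$, the trajectory contains a real point. Since $G$ is real, the whole trajectory is real. It covers $(\zeta-\delta/2,\zeta)$. □

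Next we compare the trajectory that arrives from $\infty$ with the curves that Newton's method leaves invariant. The coordinate used for the flow is the usual one for polynomial vector fields; see [8].

**LEMMA 9.** *Assume (11). In an entered frame, $G$ has real coefficients and $\mathcal O$ contains all sufficiently large real numbers.*

*Proof.* Let $g(\sigma)=\sigma+O(1)$ be the inverse near $\infty$ of the map

$$z\longmapsto\Bigl((m-1)\int_z^\infty\frac{d\xi}{G(\xi)}\Bigr)^{-1/(m-1)}=z+O(1).$$

Then

$$g'(\sigma)=G(g(\sigma))/\sigma^m,\tag{17}$$

and along the flow $\dot z=-G(z)$ the quantity $\sigma^{1-m}$ increases at the constant rate $m-1$.

Since the frame is entered, $\mathcal O$ contains points $g(\sigma_n)$ with $\sigma_n\to\infty$ and $|\arg\sigma_n|<\pi/(2(m-1))$. For small $t>0$ it also contains

$$g\Bigl(\bigl(\sigma_n^{1-m}+(m-1)t\bigr)^{-1/(m-1)}\Bigr),$$

with the principal root. Letting $n\to\infty$, we see that $g(x)\in\mathcal O\subseteq\mathcal K$ for all large real $x$. It remains to prove that $G$ is real, because $g$ is then real too.

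If $m=2$, the zeros of $G$ are simple and do not split. Thus $\mathcal K\subseteq K_G$, and $K_G$ is the perpendicular bisector of the two zeros, together with $\infty$. This line passes through $0$ and contains $g(x)=x+O(1)$. It is therefore the real axis, and $G$ is real.

Let $m\ge3$, and write

$$G(z)=z^m\Bigl(1+\sum_{k=2}^ma_kz^{-k}\Bigr),\quad g(\sigma)=\sigma\Bigl(1+\sum_{k\ge1}g_k\sigma^{-k}\Bigr),\quad h(\sigma)=\sigma\Bigl(1+\sum_{k\ge1}h_k\sigma^{-k}\Bigr).$$

Suppose that $a_l$, with $l\ge2$, is the first nonreal coefficient of $G$. In the expansion of $T_G(z)/z$, the coefficients before that of $z^{-l}$ are real, and that of $z^{-l}$ has imaginary part $-l\operatorname{Im}a_l/m^2$. Comparing coefficients in (17) and (4), we find that $g_k$ and $h_k$ are real for $k<l$, and

$$\operatorname{Im}g_l=-\frac{\operatorname{Im}a_l}{m+l-1},\qquad \operatorname{Im}h_l=-\frac{l\operatorname{Im}a_l}{m(m-1)(\lambda^{-l}-1)}.\tag{18}$$

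Equality of these two numbers would mean that

$$l(m+l-1)=\frac{m^{l+1}}{(m-1)^{l-1}}-m(m-1).$$

This is impossible, because the right side is not an integer when $m\ge3$ and $l\ge2$. Hence

$$\operatorname{Im}h^{-1}(g(x))\sim\operatorname{Im}(g_l-h_l)\,x^{1-l}\ne0\qquad(x\to+\infty).$$

The curve $h^{-1}(g(x))$ lies in $\Lambda$, ends radially along the positive real axis, and eventually avoids that axis. This contradicts Proposition 6. □

**PROPOSITION 10.** *Assume (11). In an entered frame, $G$ is real, every real zero of $G$ splits and has even multiplicity, $\deg G$ is even, and $\mathbb R\subseteq\mathcal O$. Moreover, the child of the initial frame is entered.*

*Proof.* We prove the first assertion by induction on $\deg G$. By Lemma 9, $G$ is real and $\mathcal O$ contains all large real numbers. The flow moves real points to the left wherever $G>0$. So $\mathcal O$ contains the real axis down to the largest real zero, or the whole axis if there is no such zero.

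Suppose that we have reached a real zero $\zeta$, in the sense that $[\zeta,\infty)\subseteq\mathcal O$ and $G>0$ immediately to the right of $\zeta$. Since $\zeta\in\mathcal K$, it splits by Lemma 3(a). Also $b>0$ in (13), so the child is entered by Lemma 8(a). By induction the multiplicity of $\zeta$ is even and $\mathbb R\subseteq\tilde{\mathcal O}$.

Lemma 8(b) now gives an interval of $\mathcal O$ immediately to the left of $\zeta$, where $G$ is again positive. The flow extends this interval to the next real zero, or to $-\infty$. Repeating the argument at each real zero proves the first assertion. The degree is even because the nonreal zeros occur in conjugate pairs.

The initial frame is aligned, with $\zeta=0$ and $b=1$. For each fixed $n$ we have $y_{n,j}\to t_n$, where

$$t_0=1,\qquad t_{n+1}=t_n-t_n^d/d.\tag{19}$$

The numbers $t_n$ are positive and decrease to $0$. Lemma 8(a) therefore applies. □

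We can now prove the main results. For a polynomial $F$, let $c$ be the centroid of its zeros, counted with multiplicity, and let $\rho$ be their largest distance from $c$.

**THEOREM 11.** *For every $d\ge2$ and $\varepsilon>0$ there are $R>1$ and $\theta>0$ with the following property. If $F$ is a complex polynomial of degree $d$ and $|y_0-c|>R\rho$, then at least one of these alternatives holds.*

(a) *For some $N\ge0$, Newton's method (2) converges to a zero of $F$ from every $x_0$ with*

$$|x_0-y_N|\le\theta\operatorname{dist}(y_N,Z_F).$$

(b) *The degree $d$ is even, and the zeros can be arranged in $d/2$ pairs so that, in each pair, one zero is within $\varepsilon\rho$ of the mirror image of the other in the line through $c$ and $y_0$.*

*Proof.* Suppose that for every $j\ge2$ there is a counterexample with $R=j$ and $\theta=1/j$. Its zeros are not all equal, since otherwise (2) would converge from every point. Normalize it to be monic, with $c=0$ and $y_0=1$. We obtain a sequence that satisfies (6) and (11).

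The child of the initial frame has a limit polynomial $G$ of degree $d$. By Proposition 10, $d$ is even and the zeros of $G$ can be arranged in conjugate pairs. In this frame the line through $c$ and $y_0$ is the real axis, $\rho\ge1/2$, and the zeros of $F_j$ converge to those of $G$. Hence (b) holds for large $j$ along the subsequence, a contradiction. □

Let $\mathcal P_d$ be the set of complex polynomials of degree $d$ with all zeros in the closed unit disc.

**THEOREM 12.** (a) *If $d\ge3$ is odd, there is $R_d$ such that every $y_0$ with $|y_0|>R_d$ is good for every $F\in\mathcal P_d$.*

(b) *If $d$ is even, no point is good for every $F\in\mathcal P_d$. However, there is $R_d$ such that, for every $r>R_d$ and every $F\in\mathcal P_d$, at least one of the points $r$ and $re^{i}$ is good.*

*Proof.* For $F\in\mathcal P_d$ we have $|c|\le1$ and $\rho\le2$. So (a) follows from Theorem 11 with $\varepsilon=1$ and $R_d=2R+1$.

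Let $d$ be even. Any point lies on a line $e^{i\alpha}\mathbb R$, and this line is a zero-free axis of $z^d+e^{id\alpha}\in\mathcal P_d$. This proves the first assertion of (b).

Suppose that $r_j\to\infty$ and that neither $r_j$ nor $r_je^i$ is good for some $F_j\in\mathcal P_d$. Translate the centroid of the zeros of $F_j$ to $0$ and divide them by $\rho>0$. Along a subsequence they converge to a finite set that contains a point of modulus $1$. By Theorem 11, applied with arbitrarily small $\varepsilon$, this set is symmetric in both $\mathbb R$ and $e^i\mathbb R$. It is therefore invariant under rotation by $2$ radians. This is impossible, because that rotation has infinite order. □

**THEOREM 13.** *Let $F$ be a complex polynomial of degree at least two. The set of points that are not good for $F$ is bounded if and only if $F$ has no zero-free axis. More precisely, if points $w_j\to\infty$ are not good and $w_j/|w_j|\to\omega$, then $c+\omega\mathbb R$ is a zero-free axis.*

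*Proof.* No point of a zero-free axis is good, so it suffices to prove the last assertion. The monic multiples of $F(c+(w_j-c)z)$ satisfy (6), and they satisfy (11) with $\theta_j=0$. Along a subsequence, the limit polynomial in the child of the initial frame is a constant multiple of $F(c+t\omega z)$ for some $t>0$. None of its zeros splits, because all our polynomials come from the same $F$. By Proposition 10, it is real and has no real zero. □

Finally, we show that both methods are needed, and so is the freedom to choose $N$.

**PROPOSITION 14.** *Let $F$ have degree $d\ge2$ and simple zeros. The following sets are unbounded:*

(a) *for each fixed $N\ge0$, the set of $y_0$ such that (2) fails from $y_N$;*

(b) *the set of $y_0$ for which (3) does not converge.*

*Consequently, for each of these procedures and every $y_0\in\mathbb C$, the procedure fails from $y_0$ for some member of $\mathcal P_d$.*

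*Proof.* Each $y_n$ is a rational function of $y_0$, and $y_n/y_0\to t_n>0$ as $y_0\to\infty$, with $t_n$ as in (19).

(a) The map $y_0\mapsto y_N$ is conformal near $\infty$ and fixes $\infty$. The set $K_F$ accumulates at $\infty$, because $\infty$ belongs to the Julia set of $T_F$, which has no isolated points.

(b) Suppose that (3) converges for all $y_0$ outside a disc. The maps $y\mapsto y-F(y)/F'(y_0)$ have a locally uniform escape radius, so the functions $y_n$ are locally uniformly bounded. By Vitali's theorem their limit is holomorphic. Its values are zeros of $F$, so it is a constant $\zeta$.

On the nonempty open set of distant $y_0$ with $\operatorname{Re}(F'(\zeta)/F'(y_0))<0$, the fixed point $\zeta$ is repelling. Convergence there forces $y_n=\zeta$ for some $n$. This can happen for only countably many $y_0$, a contradiction.

For the last assertion, choose $a\ne y_0$ with $|a|<1$, and a very distant point $w$ from which the procedure fails for $F$. The affine map that sends $0$ to $a$ and $w$ to $y_0$ carries the zeros of $F$ into the unit disc. □

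**EXAMPLE 15.** Let $F(x)=x^d-a$ with $a\ne0$; the case $d=3$ is the test equation of [1]. For odd $d$, every distant complex point is good. For even $d$, the zero-free axes are the $d/2$ lines on which $x^d/a\le0$. Outside any fixed sectors about these lines, every sufficiently distant point is good.

For $F(x)=x^3-2x+2$, Newton's method has the attracting cycle $\{0,1\}$ and fails on an unbounded open set. Method (3) also fails on an unbounded set, by Proposition 14. Nevertheless, every sufficiently distant point is good.

## 4. CONCLUSION

The use of a modified Newton iterate as a starting point for Newton's method was proposed in [1] as a way to relax the Kantorovich condition. For complex polynomials it also has a global property that neither method has by itself. It succeeds from every sufficiently distant point, for a suitable switching index, unless the zeros are symmetric in a line that avoids them. For the class $\mathcal P_d$, the least number of initial points that guarantees one zero is one when $d$ is odd and two when $d$ is even.

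Since the switching index is not known in advance, the Newton sequences started at $y_0,y_1,y_2,\dots$ have to be run side by side. Our proof uses compactness, so it gives neither a value of $R_d$ nor a bound for that index. We leave both questions open.
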